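\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The value of foresight in online learning\\ with feedback graphs and switching costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner chooses among $K$ actions for $T$ rounds, pays $c$ for every switch, and observes losses through a directed graph that changes over time. Rangi and Franceschetti posed the problem of comparing a partially informed learner, who sees the current graph before acting, with a fully informed learner, who knows all the graphs from the start. We show that the largest possible gap between their regrets is a factor $K^{1/3}$, up to logarithms and an additive term $\sqrt{cKT}$. First, one algorithm, which sees each graph only after acting, is within this factor of the fully informed minimax regret on every sequence of graphs. Second, the factor is unavoidable even for a learner who sees $T^{1/4}/\mathrm{poly}(K)$ rounds ahead. We construct a family of sequences on which we determine the minimax regret for every length of lookahead. It decreases as the inverse cube root of the lookahead, over a range of ratio $K$. Without switching costs, lookahead has no effect on the rate for this family.
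\end{abstract}

\section{Introduction}
In online learning with Partial Information (PI), a player repeatedly selects one of $K$ actions, whose losses have been fixed by an adversary. A directed graph $G_t$ describes the feedback of round $t$: the player sees the losses of the selected action and of its out-neighbors. A clique gives the Expert setting, and a graph of self loops gives the Multi-Armed Bandit (MAB) setting. When each change of action carries a Switching Cost (SC), these two extremes have regrets of order $\sqrt T$ and $K^{1/3}T^{2/3}$, up to logarithms \cite{geulen,adt,dekel}.

Rangi and Franceschetti \cite{rangi} introduced the PI setting with SC and time-varying graphs. Their algorithms are \emph{uninformed}: $G_t$ is shown after the action. They closed with two further settings. A \emph{partially informed} player sees $G_t$ before acting in round $t$, and a \emph{fully informed} player knows the whole sequence $G_{1:T}$ in advance. They argued that SC should make these two settings different, and left their study open. The question is what a forecast of future feedback is worth to a player who cannot change actions freely.

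We answer this question. A forecast can be worth a factor $K^{1/3}$, the whole dependence of the MAB rate on the number of actions. Apart from a term of order $\sqrt T$, it is never worth more.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Player} & \textbf{Every sequence} & \textbf{The family $\cG_s$}\\
\midrule
Uninformed & $\tilde O(cK^{1/3}\nu^{2/3}+\sqrt{cKT})$ & $\tilde\Theta(cK^{1/3}n^{2/3})$\\
Partially informed & & $\tilde\Theta(cK^{1/3}n^{2/3})$\\
Lookahead $gs$, $1\le g\le K$ & & $\tilde\Theta(c(K/g)^{1/3}n^{2/3})$\\
Fully informed & $\tilde\Omega(c\nu^{2/3})$ & $\tilde\Theta(cn^{2/3})$\\
\bottomrule
\end{tabular}
\caption{Minimax regret. Here $\nu$ is the alternation number of the sequence, and $n=T/(Ks)$.}
\label{tab}
\end{table}

\subsection{Contributions}
Table \ref{tab} lists the results, and Theorem \ref{thm:main} combines them.

The main contribution is the separation. For every time scale $s\ge c$ and every $T\ge K^{13}s^4$, we build a family $\cG_s$ of graph sequences on which seeing $s$ rounds ahead is no better than being uninformed, while seeing $gs$ rounds ahead divides the regret by $g^{1/3}$, for all $g\le K$ (Theorems \ref{thm:lb2} and \ref{thm:ub2}). The algorithm that achieves this does not use the forecast to choose where to explore. It uses the forecast to profit from the noise that the adversary needs in order to hide the best action.

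We also prove that no larger separation exists. We attach to each sequence a count $\nu(G_{1:T})$ that involves only pairs of actions. Every fully informed player has regret $\tilde\Omega(c\nu^{2/3})$ (Theorem \ref{thm:lb1}), and one uninformed algorithm has regret $\tilde O(cK^{1/3}\nu^{2/3}+\sqrt{cKT})$ on all sequences (Theorem \ref{thm:ub1}).

\subsection{Related Work}
Feedback graphs originate in \cite{mannor}. Without SC, the uninformed algorithm Exp3-SET has regret $O(\sqrt{\ln K\sum_t\mathrm{mas}(G_t)})$, where $\mathrm{mas}$ is the size of a largest acyclic induced subgraph \cite{alon17}.

With SC, the bounds of \cite{rangi} are expressed through $\mathrm{mas}$ and independent sets. Arora, Marinov and Mohri \cite{amm} showed that the lower bound stated there fails for some graphs, and that a fixed graph with domination number $\gamma$ admits regret $\tilde O(\gamma^{1/3}T^{2/3})$. Our proofs use no result of \cite{rangi}. Cesa-Bianchi et al.\ \cite{cb26} classified all fixed graphs. With self loops, the rate is $\sqrt T$ if every pair of actions is joined in at least one direction, and $\min\{T,\gamma^{1/3}T^{2/3}\}$ otherwise. Lower bounds for players who do not see the \emph{current} graph appear in \cite{alon15,amm}. We know of no earlier bound on the value of \emph{future} graphs under SC.

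We borrow several ideas. The multi-scale noise is due to Dekel et al.\ \cite{dekel}, and the extra layer of independent noise comes from \cite{shi,cheng}. Both of our algorithms follow the principle of \cite{cb26} that steering play by observed comparisons, on a random time scale, can pay for the variance of the loss estimates. Assigning each pair of actions to an observing endpoint is also from that paper. Lemma \ref{lem:bet} is a vector-valued form of the principle that tolerates changing graphs. The log-barrier and its combination with entropy appear in \cite{foster,bcl}, and negative regret from a changing regularizer appears in \cite{corral}. Our running-maximum regularizer is modeled on pathwise proofs of Doob's inequality \cite{doob}. The family $\cG_s$ was suggested by the $\sqrt d$ lower bound for convex body chasing \cite{fl}, in which constraints arrive one coordinate at a time.

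\section{Problem Formulation}
Before the game, the adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$, with $K\ge2$, and directed graphs $G_1,\dots,G_T$ on $[K]$ that contain all self loops. In round $t$ the player selects $i_t$ and observes $\ell_t(k)$ for every edge $i_t\to k$ of $G_t$. Let $M=\sum_{t\ge2}\one(i_t\ne i_{t-1})$ be the number of switches. The expected regret is
\[
\E\Big[\sum_{t=1}^T\ell_t(i_t)+cM\Big]-\min_{k\in[K]}\sum_{t=1}^T\ell_t(k).
\]
The player knows $K$, $T$ and $c$. A player has \emph{lookahead} $w$ if it knows $G_1,\dots,G_{t+w-1}$ when it selects $i_t$. The uninformed, partially informed and fully informed settings are $w=0$, $w=1$ and $w=\infty$. For a known family $\cG$ of sequences, $R_w(\cG)$ is the infimum, over players with lookahead $w$, of the worst expected regret over $G_{1:T}\in\cG$ and all losses. For a single sequence we write $R_\infty(G_{1:T})$.

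We take $c$ to be a positive integer. For real $c>0$, rescaling the losses shows that $R_w$ lies between $c/\lceil c\rceil$ and $1$ times its value for the cost $\lceil c\rceil$. If $T\ge c$, then
\begin{equation}\label{eq:trivial}
R_w(\cG)\ge c/2 .
\end{equation}
To see this, give loss $0$ to an action that is played first with probability at most $1/2$, and loss $1$ to the others.

Let $L=\lceil\log_2(2KT)\rceil$. Constants in $O$ and $\Omega$ are absolute, and a tilde hides powers of $L$. For a sequence $(x_t)$ and a set $I$ of rounds, $x_I=\sum_{t\in I}x_t$. We write $e_i$ for the coordinate vectors, $\one$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm.

\section{Lower Bounds in PI setting with SC}
We begin with a bound that holds for every sequence.

\begin{defn}
An interval of rounds \emph{separates} two actions $j\ne k$ if it contains at least $c$ rounds without the edge $j\to k$ and at least $c$ rounds without the edge $k\to j$. The \emph{alternation number} $\nu(G_{1:T})$ is the largest number of disjoint intervals that separate one and the same pair.
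\end{defn}

A fixed graph has $\nu=\lfloor T/c\rfloor$ if it has two non-adjacent actions, and $\nu=0$ otherwise. A sequence can also have large $\nu$ because one edge keeps changing direction.

\begin{theorem}\label{thm:lb1}
For every $G_{1:T}$ with alternation number $\nu$, we have $R_\infty(G_{1:T})=\Omega(c\,\nu^{2/3}/L^{3/2})$.
\end{theorem}

Next we construct the sequences on which foresight matters. Fix an integer $s$, and assume
\begin{equation}\label{eq:regime}
K\ge4,\qquad s\ge c,\qquad T\ge K^{13}s^4 .
\end{equation}
Identify the actions with distinct points of $\mathbb F_3^D$, where $D=\lceil\log_3K\rceil$. There are $A=3^{D+1}\le9K$ affine maps $\phi:\mathbb F_3^D\to\mathbb F_3$, and we regard their values as the integers $-1,0,1$. The values of a uniformly random map at two distinct points are independent and uniform.

\begin{defn}
A \emph{slot} consists of $s$ rounds. A \emph{phase} consists of $K$ slots, one for each action in a fixed order. An \emph{epoch} consists of $K$ phases, and a \emph{cycle} consists of $A$ epochs, one for each affine map in a fixed order. The game contains as many whole cycles as fit in $T$ rounds.

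Each epoch has a matrix $\Sigma\in\{-1,1\}^{K\times K}$, which assigns the sign $\Sigma_{m,v}$ to the slot of action $v$ in phase $m$. Let $\phi$ be the map of the epoch. If $\phi(v)=0$, this slot and its first $c$ rounds are called \emph{dark for $v$}. In these $c$ rounds:
\begin{itemize}
\item the actions other than $v$ form a clique, and none of them observes $v$;
\item $v$ observes itself and the actions $k$ with $\phi(k)=\Sigma_{m,v}$.
\end{itemize}
In all other rounds the graph is the clique on $[K]$. The family $\cG_s$ consists of the sequences in which every matrix $\Sigma$ has operator norm at most $8\sqrt{KL}$.
\end{defn}

For a lookahead $w\in\{0,1,\dots,\infty\}$, set
\begin{equation}\label{eq:S}
n=\frac T{Ks},\qquad g=\min\{K,\max\{1,\lfloor w/s\rfloor\}\},\qquad S=(K/g)^{1/3}n^{2/3}.
\end{equation}
Assumption \eqref{eq:regime} says that $n\ge K^{12}s^3$. It follows that
\begin{equation}\label{eq:room}
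n/S\ge9K^2\qquad\text{and}\qquad S^2\ge n^{4/3}\ge K^3T,
\end{equation}
and that the number $n_0$ of phases lies in $[n/2,n]$. Every sequence in $\cG_s$ satisfies
\begin{equation}\label{eq:nu}
n/18\le\nu(G_{1:T})\le2n .
\end{equation}
Indeed, $\phi$ vanishes on a given pair in one ninth of the phases, and each such phase separates the pair. Conversely, an edge is missing only in rounds that are dark for one of its endpoints.

\begin{theorem}\label{thm:lb2}
Under \eqref{eq:regime}, for every lookahead $w$, we have $R_w(\cG_s)=\Omega(cS/L^2)$.
\end{theorem}

Both theorems use the following \emph{noise process} of length $N\le T$, scale $\sigma$ and shift $\theta$. Let $\xi_I$, for the dyadic subintervals $I$ of $[2^{\lceil\log_2N\rceil}]$, and $Z_1,\dots,Z_N$ be independent $\mathcal N(0,\sigma^2)$ variables. Put
\[
W_m=\sum_{I\ni m}\xi_I,\qquad Y_m=W_m+Z_m-\theta .
\]

\begin{algorithm}[h]
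\caption{Adversary's strategy against lookahead $w$}\label{alg:adv}
\begin{algorithmic}
\State Set $\sigma=1/(1000L\sqrt{gL})$ and $\epsilon=\frac{\sigma}{4}\sqrt{K/(3L(S+1))}$.
\State Draw all signs, and an action $X$, independently and uniformly.
\State For each $v$, draw an independent noise process $(W^v,Y^v)$ of length $n_0/3$,
\State \quad scale $\sigma$ and shift $\epsilon\one(v=X)$.
\State In the dark rounds of the $m$-th dark slot of $v$, with map $\phi$ and sign $\varsigma$, assign
\[
\ell_t(v)=\tfrac12+Y^v_m,\qquad \ell_t(k)=\tfrac12+(1-\varsigma\phi(k))W^v_m\quad(k\ne v).
\]
\State In all other rounds give every action loss $1/2$. Clip all losses to $[0,1]$.
\end{algorithmic}
\end{algorithm}

The reasoning behind Algorithm \ref{alg:adv} is as follows. The advantage of $X$ is visible only from $X$ itself, where it is masked by $W^X$. The actions that $X$ observes in those rounds carry no noise, so they do not reveal the mask. The opposite class carries twice the noise, so that all actions receive the same amount on average over the sign. The cumulative difference between the two classes is then a random walk driven by the signs. A player who knows the next $g$ signs, and has estimated the masks, can earn about $c|W|\sqrt g$ with one switch. The adversary therefore keeps $|W|$ below $g^{-1/2}$, and a longer forecast means a weaker mask.

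\section{Algorithms in PI setting with SC}
Both algorithms divide the game into blocks, and keep a distribution $p$ fixed during each block. In a block, the player either \emph{measures} or \emph{bets}. To measure, it holds one action and forms an importance-weighted loss estimate. To bet, it watches the losses during an interval $I$, and tilts its play during the next interval $I'$ as if the trend were going to continue. The estimates have a large variance only when trends persist, and in that case the bets are profitable.

Let $\tau=2^H$ with $H\ge1$, and let $\mathcal D$ be the set of dyadic subintervals of $[\tau]$. A \emph{random sibling pair} $(I,I')$ is drawn in two steps. Choose $l\in\{0,\dots,H-1\}$ with probability $2(H-l)/(H(H+1))$. Then let $I$ and $I'$ be the left and right halves of a uniformly random dyadic interval of length $2^{l+1}$.

\begin{lemma}\label{lem:bet}
Let $d_1,\dots,d_\tau$ be vectors in a Euclidean space, and put $Q(d)=\sum_{I\in\mathcal D}\|d_I\|^2$. For any nonnegative numbers $(E_I)_{I\in\mathcal D}$, a random sibling pair satisfies
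\[
\tau H(H+1)\,\E\bigg[\frac{\ip{d_I}{d_{I'}}-\|d_I\|E_{I'}}{|I|}\bigg]\ \ge\ Q(d)-4H\sum_t\|d_t\|^2-4H^2\sum_{I\in\mathcal D}E_I^2 .
\]
\end{lemma}

The numbers $E_I$ will account for missing observations and for the SC of the bets. When a sibling pair is drawn for an interval of at most $\tau$ rounds, we number the rounds from the start of that interval, and set all summands to zero after its end. To \emph{follow} distributions $(q_t)$ means to draw $i_t\sim q_t$ with consecutive draws maximally coupled. A switch then has probability $\frac12\|q_t-q_{t-1}\|_1$.

\paragraph{An uninformed algorithm.}
For each pair $j<k$, divide time greedily into \emph{stages}: a stage ends as soon as it separates $j$ and $k$. At most $\nu$ stages are completed. The \emph{monitor} of the pair is $j$ as long as fewer than $c$ earlier rounds of the current stage lacked the edge $j\to k$, and it is $k$ afterwards. The monitor of round $t$ is determined by $G_{1:t-1}$. In each stage it changes at most twice, and it fails to observe the other action in at most $2c$ rounds.

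For an ordered pair $(j,k)$ of distinct actions, let $o^{jk}_t=1$ if $j$ is the monitor of $\{j,k\}$, and $o_t^{jk}=0$ otherwise. Define
\[
d_t^{jk}=\begin{cases}o_t^{jk}\,(\ell_t(j)-\ell_t(k))&\text{if the monitor observes the other action in }G_t,\\ \ell_t(j)&\text{otherwise,}\end{cases}
\]
and put $o_t^{jj}=d_t^{jj}=0$. A player who selects $j$ can compute $d_t^{jk}\in[-1,1]$ after the round. Moreover,
\begin{equation}\label{eq:share}
d_t^{jk}-d_t^{kj}=\ell_t(j)-\ell_t(k).
\end{equation}

If $T\le cK$, the algorithm Pairwise Betting plays a fixed action. Otherwise it proceeds in runs with guesses $\bar\nu=1,2,4,\dots$. Each run starts afresh and ends when some pair completes $\bar\nu$ stages in it, or when the game ends. In a run, $\tau=2^H$ is the least power of two that is at least $\sqrt{cT/K}+c(\bar\nu/K)^{2/3}$, and
\[
r=\big\lceil\sqrt{\tau/c}\,\big\rceil,\quad C=\frac T\tau+\frac{\bar\nu}r,\quad \eta=\frac1{64\tau H(H+1)},\quad \rho=70Hc\big(1+C(3+\ln K)^2\big).
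\]
Every ordered pair, including $(j,j)$, has a \emph{cut} after every $\tau$-th round. A pair of distinct actions also has a cut after every $r$-th of its stages. Thus each pair has at most $C$ cuts in a run. In a block with distribution $p$, a cut of $(j,k)$ has weight $p_jp_k$, and the block ends as soon as its cuts have total weight at least $1$.

The cuts of $(j,k)$ divide the block into \emph{segments}, each of which also has weight $p_jp_k$. The segments of all pairs have total weight less than $2$. The player can therefore select at most one segment online, each with probability half its weight. It draws a uniform point of $[0,2]$, and allots consecutive subintervals to the segments as they start.

The regularizer depends on the running maximum $\bar p$ of the past distributions. With $x\vee y=\max\{x,y\}$, taken coordinatewise for vectors, let
\begin{equation}\label{eq:Psi}
U(x,y)=x\vee y+x\ln\frac1{x\vee y},\qquad
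\Psi(q)=\ip{\hat\ell}{q}-\frac1\eta\sum_i\ln q_i-\rho\sum_iU(q_i,\bar p_i).
\end{equation}
The last term is needed because the adversary may lead $p$ from pair to pair, collecting the cuts of each pair at a large weight. It turns such movement into negative regret.

\begin{algorithm}[h]
\caption{Pairwise Betting (one run)}\label{alg:pair}
\begin{algorithmic}
\State Initialization: $\hat\ell=0$, $\bar p=0$.
\For{each block}
\State Let $p$ minimize \eqref{eq:Psi} over the simplex. Set $\bar p\gets\bar p\vee p$ and $z=0$.
\State Draw $J\sim p$. Play $J$ in all rounds outside the selected segment.
\If{a segment $\Delta$ of a pair $(j,k)$ is selected} toss a fair coin:
\State \emph{Measure:} play $j$ on $\Delta$, and set $z=4d_\Delta^{jk}(e_j/p_j-e_k/p_k)$.
\State \emph{Bet:} draw $(I,I')$ for $\Delta$. Play $j$ on $\Delta\setminus I'$. On $\Delta\cap I'$ follow
\[q_t=\tfrac12(e_j+e_k)-\frac{d_I^{jk}}{2|I|}\,o_t^{jk}(e_j-e_k).\]
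\EndIf
\State Set $\hat\ell\gets\hat\ell+z$. If $\|\bar p\|_1\ge2+\ln K$, \emph{reset} $\bar p\gets0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub1}
Pairwise Betting is uninformed. For every $G_{1:T}$ and all losses, its expected regret is
\[
\tilde O\big(cK^{1/3}\nu(G_{1:T})^{2/3}+\sqrt{cKT}\big).
\]
\end{theorem}

\paragraph{An algorithm with lookahead.}
Now consider $\cG_s$ and a lookahead $w\ge s$, so that $w\ge gs$. Split each phase into \emph{windows} of $g$ slots, the last one possibly shorter. At the start of a window, the player knows all its graphs. A block consists of $\lceil n/(SAK)\rceil$ cycles, the last block possibly of fewer. Let $\tau=2^H$ be the least power of two that is at least $2T/S$, and set
\[
\eta=\frac K{4000L^4cS},\qquad\kappa=12\eta\tau H(H+1),\qquad\Gamma=18H^2 .
\]

Fix a block with distribution $p$. Put $\omega_i=\min\{p_i,1/K\}$ and $\mathcal H=\{i:p_i\ge K^{-2}\}$. An epoch is \emph{good} if there are $a,b\in\mathcal H$ with $\phi(a)=1$ and $\phi(b)=-1$. We fix such a pair as the \emph{references} of the epoch. In a bad epoch we take $a=b$ to be any element of $\mathcal H$. Let $v_t$ be the action for which round $t$ is dark, with $v_t=0$ and $p_0=0$ if there is none.

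Define $u_t\in\{-1,0,1\}^K$ as follows. If the epoch is good and the window of $t$ contains a dark slot of $i$, then $u_t(i)$ is the sign of that slot. Otherwise $u_t(i)=0$. The player reads these signs from the edges to the references, and this is its only use of the forecast. Let
\[
\mu_t=\tfrac12(e_a+e_b),\qquad\delta_t=\tfrac12(e_a-e_b),\qquad f_t=\ip{\delta_t}{\ell_t}u_t,\qquad f^j_t=\one(v_t\ne j)f_t .
\]
In a dark round of a bad epoch, let $h_t=\ell_t(a)\one$ if $v_t=a$, and $h_t=\ell_t(a)e_{v_t}$ otherwise. In all other rounds let $h_t=0$. Finally, let
\begin{equation}\label{eq:split}
d_t=\ell_t-\ip{\mu_t}{\ell_t}\one-f_t+h_t,\qquad y_t=\one(v_t\ne a)(f_t-h_t).
\end{equation}
Then $d_t+y_t$ differs from $\ell_t$ by a multiple of $\one$. Appendix E checks that action $j$ always reveals $d_t(j)$ and $f_t^j$, and that it reveals $y_t$ when $v_t\ne j$.

\begin{algorithm}[h]
\caption{Forecast Betting}\label{alg:fore}
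\begin{algorithmic}
\State Initialization: $\hat\ell=0$.
\For{each block $B$}
\State Let $p$ minimize $\ip{\hat\ell}q+\frac1\eta\sum_i(Kq_i\ln q_i-\ln q_i)$ over the simplex.
\State Draw $J\sim p$, and toss a fair coin:
\State \emph{Measure:} play $J$ on $B$, and set
$\displaystyle z=\frac{2d_B(J)}{p_J}e_J+2\sum_{t\in B}\frac{\one(v_t\ne J)}{1-p_{v_t}}\,y_t$.
\State \emph{Bet:} set $z=0$ and draw $(I,I')$ for $B$. Play $J$ on $B\setminus I'$. On $B\cap I'$ follow
\[
q_t=\frac{e_J+p}2-\frac\kappa{|I|}\,\frac{\omega_J}{p_J}\,d_I(J)\,(e_J-\mu_t)-\frac\kappa{|I|}\,\frac\Gamma K\,\ip{f_I^J}{u_t}\,\delta_t .
\]
\State Set $\hat\ell\gets\hat\ell+z$.
\EndFor
\State After the last cycle, keep the current action.
\end{algorithmic}
\end{algorithm}

The distribution $q_t$ contains two bets. The first pays for the variance of $d_B(J)$, but leaves an error governed by $f$. The second pays for that error. It changes only between windows, and the signs within a window largely cancel in $\ip{f_I^J}{u_t}$. This cancellation saves a factor $\sqrt g$ in its SC.

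\begin{theorem}\label{thm:ub2}
Assume \eqref{eq:regime} and $w\ge s$. For every sequence in $\cG_s$ and all losses, the expected regret of Forecast Betting is $O(L^5cS)$.
\end{theorem}

\section{Performance Evaluation}
We can now compare the three settings.

\begin{theorem}\label{thm:main}
$(i)$ On every sequence $G_{1:T}$, the uninformed algorithm Pairwise Betting has expected regret $\tilde O(K^{1/3}R_\infty(G_{1:T})+\sqrt{cKT})$. Hence, for every family $\cG$ and every $w$,
\[
R_\infty(\cG)\le R_w(\cG)\le\tilde O\big(K^{1/3}R_\infty(\cG)+\sqrt{cKT}\big).
\]
$(ii)$ Under \eqref{eq:regime}, for every $w$, and with $g$ and $n$ as in \eqref{eq:S},
\[
R_w(\cG_s)=\tilde\Theta\big(c\,(K/g)^{1/3}n^{2/3}\big).
\]
In particular, $R_w(\cG_s)=\tilde\Theta(K^{1/3})\,R_\infty(\cG_s)$ for all $w\le s$, while $\sqrt{cKT}=\tilde O(R_\infty(\cG_s)/K)$.
\end{theorem}

\begin{proof}
Part $(i)$ combines Theorems \ref{thm:lb1} and \ref{thm:ub1}. The lower bound in $(ii)$ is Theorem \ref{thm:lb2}, and the upper bound for $w\ge s$ is Theorem \ref{thm:ub2}. By \eqref{eq:room}, $\sqrt{cKT}\le cn^{2/3}/K$. The upper bound for $w<s$ then follows from Theorem \ref{thm:ub1} and \eqref{eq:nu}.
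\end{proof}

For example, take $c=s=1$ and $T=K^{13}$. The fully informed regret is $\tilde\Theta(T^{24/39})$, and the partially informed regret is $\tilde\Theta(T^{25/39})$. For longer horizons, $s$ may be as large as $(T/K^{13})^{1/4}$, so a forecast of polynomial length can still leave the whole gap.

The gap is caused by the SC. Every graph used in $\cG_s$ has $\mathrm{mas}\le2$. Without SC, Exp3-SET therefore attains the Expert rate $O(\sqrt{T\ln K})$ on this family with no lookahead.

\section{Conclusion}
With switching costs, the fully informed setting can be polynomially easier than the partially informed one. The largest gap is $K^{1/3}$, up to logarithmic factors and the additive term $\sqrt{cKT}$, and an uninformed algorithm never loses more than this.

Three questions remain open. Our separation uses directed edges, and we do not know whether one exists for undirected graphs. We do not know whether a lookahead of about $T^{1/4}\mathrm{poly}(K,c)$ rounds is as good as full knowledge for every family. Finally, Theorem \ref{thm:main} does not determine the worst ratio among sequences whose fully informed regret is below $K^{1/6}\sqrt{cT}$, where the additive term dominates.

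\appendix
\section{Proof of Theorem \ref{thm:lb1}}
We first record two properties of the noise process. Consider a randomized observer who reads some of the variables $W_m,Y_m$, one at a time and adaptively, and then stops. A \emph{cover} is a collection of disjoint intervals of $[N]$ with two properties: it contains every $m$ for which $Y_m$ was read, and no $W_m$ was read in any of its intervals of length at least two. Let $\chi$ be the least size of a cover.

\begin{lemma}\label{lem:noise}
Let $\Prb_\theta$ be the law of the observer's transcript under the shift $\theta$. Then
\[d_{TV}(\Prb_0,\Prb_\theta)\le(|\theta|/\sigma)\sqrt{L\,\E_0\chi}.\]
\end{lemma}

\begin{proof}
For a fixed set $V$ of variables, let $\mathrm{kl}(V)$ be the relative entropy between their joint laws under the shifts $0$ and $\theta$. These laws are nondegenerate Gaussians with a common covariance. Hence the conditional relative entropy of a further variable $x$, given $V$, does not depend on the values observed, and equals $\mathrm{kl}(V\cup\{x\})-\mathrm{kl}(V)$. By the chain rule, $D_{KL}(\Prb_0\|\Prb_\theta)=\E_0[\mathrm{kl}(V)]$, where $V$ is now the set that was read.

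Fix $V$ and a least cover. For each singleton $\{m\}$ of the cover, subtract $\theta$ from $Z_m$. Split each longer interval into at most $2L$ dyadic intervals $I$, and subtract $\theta$ from each $\xi_I$. On $V$, this has exactly the effect of the shift $\theta$. At most $2L\chi$ independent Gaussians were moved, so data processing gives $\mathrm{kl}(V)\le L\chi\theta^2/\sigma^2$. Pinsker's inequality completes the proof.
\end{proof}

The second property concerns clipping. Each lower bound uses at most $2T$ variables $W$ and $Z$, with variances at most $L\sigma^2$. Let $W^*$ be the largest of their absolute values. Then
\begin{equation}\label{eq:tail}
\Prb(W^*>8L\sigma)\le4Te^{-32L}.
\end{equation}
Call an event \emph{negligible} if its probability is $O(e^{-20L})$. Every quantity that we integrate in the two lower bounds is $O(T^2(1+W^*))$, and so has second moment $O(T^5)$. By the Cauchy--Schwarz inequality, a negligible event changes its expectation by $O(1)$.

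\begin{proof}[Proof of Theorem \ref{thm:lb1}]
We may assume that $\nu\ge1$, so that $T\ge c$. Take $\nu$ disjoint intervals that separate actions $1$ and $2$, say. In the $m$-th interval choose a set $P_m$ of $c$ rounds without the edge $2\to1$, and a set $P'_m$ of $c$ rounds without the edge $1\to2$. Set
\[
\sigma=\frac1{800L},\qquad S_0=\nu^{2/3},\qquad\epsilon=\frac{\sigma}{4\sqrt{L(S_0+2)}},
\]
and draw a noise process of length $\nu$ with shift $\theta=\pm\epsilon$. Let $\ell_t(1)=\frac12+Y_m$ on $P_m$, and $\ell_t(2)=\frac12+W_m$ on $P'_m$. All other losses of these two actions are $1/2$. The remaining actions have loss $1$. Clip the losses to $[0,1]$. Outside a negligible event, $W^*\le1/100$ and no clipping occurs.

Call an interval \emph{pure $1$} or \emph{pure $2$} if the player holds that action throughout it, and \emph{mixed} otherwise. Let $N_1$ and $N_\times$ count the pure $1$ and the mixed intervals. Consider the sum of $\ell_t(i_t)-\frac12$ over the $m$-th interval, plus $c/2$ for each switch inside it. If $W^*\le1/100$, this quantity is at least
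\[
cW_m+cZ_m\one(\text{the interval starts with action }1)-c\theta\one(\text{pure }1)+\tfrac c4\one(\text{mixed}).
\]
For pure intervals there is equality. A mixed interval contains a switch or at least $c$ rounds of loss $1$. Either contributes at least $c/2$, and the noise terms on the two sides total less than $c/4$.

The first two terms of the display have mean zero, since the first action of the interval is independent of $Z_m$. Outside the intervals, $\ell_t(i_t)\ge1/2$. Compare the player with action $1$ if $\theta=\epsilon$, and with action $2$ if $\theta=-\epsilon$. Up to $O(1)$, the two expected regrets are at least
\begin{equation}\label{eq:two}
c\,\E_{\epsilon}\Big[\epsilon(\nu-N_1)+\frac{M+N_\times}4\Big]\qquad\text{and}\qquad c\,\E_{-\epsilon}\Big[\epsilon N_1+\frac{M+N_\times}4\Big].
\end{equation}

Let an observer simulate the player, and stop at the end of the first interval by which $M+N_\times$ has exceeded $S_0$. A pure $1$ interval reveals only $Y_m$, and a pure $2$ interval reveals only $W_m$. Cover the mixed intervals and the last simulated interval by singletons, and the remaining pure $1$ intervals by maximal runs. There is a switch between any two runs, so $\chi\le S_0+2$. Lemma \ref{lem:noise} gives $d_{TV}(\Prb_0,\Prb_{\pm\epsilon})\le1/4$.

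The events $\mathcal E_+=\{N_1\ge\nu/2,\ M+N_\times\le S_0\}$ and $\mathcal E_-=\{N_1<\nu/2,\ M+N_\times\le S_0\}$ are disjoint and are determined by the transcript. Hence $\Prb_\epsilon(\mathcal E_+)+\Prb_{-\epsilon}(\mathcal E_-)\le3/2$. One of the quantities in \eqref{eq:two} is therefore at least
\[
\tfrac c4\min\{\epsilon\nu/2,\ S_0/4\}=\Omega(c\nu^{2/3}/L^{3/2}).
\]
The additive $O(1)$ is absorbed by \eqref{eq:trivial}.
\end{proof}

\section{Proof of Theorem \ref{thm:lb2}}
\begin{proof}
Run Algorithm \ref{alg:adv}. The unit sphere of $\mathbb R^K$ has a $1/4$-net of size at most $9^K$, and the operator norm of $\Sigma$ is at most twice the maximum of $x^\top\Sigma y$ over pairs from the net \cite[Chapter 4]{vershynin}. By Hoeffding's inequality, the norm exceeds $8\sqrt{KL}$ with probability at most $9^{2K}e^{-8KL}\le e^{-24L}$. Thus the event $G_{1:T}\notin\cG_s$ is negligible, and $\cG_s$ is nonempty. Extend the player arbitrarily to histories that cannot occur in $\cG_s$. It suffices to bound its regret averaged over Algorithm \ref{alg:adv}.

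If $K<72$ or $g=K$, the claim follows from Theorem \ref{thm:lb1} and \eqref{eq:nu}. So assume $K\ge72$ and $g<K$. Then $w<(g+1)s$.

\emph{Step 1: the player cannot profit from the noise.} In a dark round of the $m$-th dark slot of $v$, put $x_t(k)=-\varsigma\phi(k)W_m^v$. In other rounds put $x_t=0$. Since $\phi(v)=0$, the unclipped loss of any action $k$ in such a dark round is
\begin{equation}\label{eq:lossform}
\tfrac12+W_m^v+x_t(k)+\one(k=v)\big(Z_m^v-\epsilon\one(v=X)\big).
\end{equation}
By \eqref{eq:tail}, clipping is negligible. We compare the player with action $X$. The first two terms of \eqref{eq:lossform} cancel, and the terms $x_t(X)$ and $Z_m^X$ in the loss of $X$ have mean zero.

Let $\mathcal F_t$ be generated by $X$, all the Gaussians, the player's random coins, and the signs of the slots that begin by round $t+w$. Then $i_t$ is $\mathcal F_t$-measurable. Define
\[
\Phi_t(k)=\E\Big[\sum_{t'\ge t}x_{t'}(k)\,\Big|\,\mathcal F_t\Big],\qquad\Phi^*=\max_{t,k}|\Phi_t(k)| .
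\]
The tower property gives $\E x_t(i_t)=\E[\Phi_t(i_t)-\Phi_{t+1}(i_t)]$, with $\Phi_{T+1}=0$. Therefore
\[
\E\sum_tx_t(i_t)=\E\Big[\Phi_1(i_1)+\sum_{t\ge2}\big(\Phi_t(i_t)-\Phi_t(i_{t-1})\big)\Big]\ge-\E[\Phi^*(1+2M)].
\]
Unrevealed signs have mean zero, so at most $g+2\le3g$ slots contribute to $\Phi_t(k)$. Given the Gaussians, $\Phi_t(k)$ is a sum of that many independent signs, with coefficients at most $cW^*$ in absolute value. If $W^*\le8L\sigma=1/(125\sqrt{gL})$, Hoeffding's inequality gives $\Prb(|\Phi_t(k)|>c/8)\le2e^{-40L}$. Hence the event $\Phi^*>c/8$ is negligible.

The variable $Z_m^v$ contributes $cZ_m^v\one(\text{the slot starts with action }v)$ to the player's loss, up to an error of at most $cW^*$ if there is a switch inside the slot. The main term has mean zero. Adding the SC, we find that the expected regret is at least
\begin{equation}\label{eq:red}
\E\big[\epsilon\,|\{t:\ t\text{ is dark for }X,\ i_t\ne X\}|+cM/2\big]-O(c).
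\end{equation}

\emph{Step 2: the player cannot find $X$.} Let $\Prb_v$ be the law given $X=v$, and let $\Prb_0$ be the law when all shifts are zero. Say that a dark slot of $v$ is \emph{visited} if $v$ is played in one of its dark rounds. Let $\mathcal E_v$ be the event that $M\le S$ and at least half of the $n_0/3$ dark slots of $v$ are visited. The number of slots visited in a phase is at most one plus the number of switches in that phase. If $M\le S$, at most $n_0+S\le3n_0$ slots are visited in total. So at most $18$ of the events $\mathcal E_v$ occur together.

Observer $v$ knows the signs, the player's coins and the noise processes of the other actions. It simulates the player, reading $W^v_m$ and $Y^v_m$ as needed, and stops just before the number of switches exceeds $S$. This determines $\mathcal E_v$. In a round that is dark for $v$, playing $v$ reveals only $Y_m^v$, since the other out-neighbors of $v$ have loss $1/2$. Playing any other action reveals at most $W_m^v$.

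The slots visited during one maximal stay at $v$ can thus be covered by three intervals: the first slot, the last slot, and the slots between them. Under $\Prb_0$ all observers simulate the same trajectory, so their cover sizes satisfy $\sum_v\chi_v\le3(S+1)$. By Lemma \ref{lem:noise} and concavity,
\[
\frac1K\sum_v\Prb_v(\mathcal E_v)\le\frac{18}K+\frac\epsilon\sigma\sqrt{\frac{3L(S+1)}K}\le\frac12 .
\]
Outside $\mathcal E_X$, the integrand in \eqref{eq:red} is at least $c\min\{\epsilon n/12,S/2\}$. Since $n\sqrt{K/g}=S^{3/2}$, we have $\epsilon n=\Omega(S/L^2)$. The expected regret is thus $\Omega(cS/L^2)-O(c)$, and \eqref{eq:trivial} absorbs the last term.
\end{proof}

\section{Proof of Lemma \ref{lem:bet}}
\begin{proof}
A given sibling pair with $|I|=2^l$ has probability $4(H-l)|I|/(\tau H(H+1))$. The left side of the lemma therefore equals
\[
\sum_{l=0}^{H-1}4(H-l)\sum_{(I,I'):\,|I|=2^l}\big(\ip{d_I}{d_{I'}}-\|d_I\|E_{I'}\big).
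\]
Let $Q_l$ be the sum of $\|d_I\|^2$ over all dyadic intervals of length $2^l$. The inner products at level $l$ sum to $(Q_{l+1}-Q_l)/2$. Their total contribution is
\[
2\sum_{l=0}^{H-1}(H-l)(Q_{l+1}-Q_l)=2Q(d)-(2H+2)Q_0\ge2Q(d)-4H\sum_t\|d_t\|^2 .
\]
For the remaining terms, sum the inequality $4H\|d_I\|E_{I'}\le\|d_I\|^2+4H^2E_{I'}^2$ over all sibling pairs.
\end{proof}

\section{Proof of Theorem \ref{thm:ub1}}
Both upper bounds use the following standard estimate.

\begin{lemma}\label{lem:ftrl}
Let $\Psi$ be differentiable on the open simplex, with minimizer $p$, and suppose that $\Psi(q)+\frac1\eta\sum_i\ln q_i$ is convex. Let $\tilde z$ differ from $z\in\mathbb R^K$ by a multiple of $\one$, and suppose that $\eta p_i|\tilde z_i|\le1/2$ for all $i$. Then
\[
\inf_q\big(\Psi(q)+\ip zq\big)\ge\Psi(p)+\ip zp-V,\qquad\text{where }V=\eta\sum_ip_i^2\tilde z_i^2 .
\]
If $\Psi(q)-\frac1\eta\sum_i(Kq_i\ln q_i-\ln q_i)$ is convex, the same holds with $V=\eta\sum_ip_i\min\{p_i,1/K\}\tilde z_i^2$.
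\end{lemma}

\begin{proof}
We have $\ip z{p-q}=\ip{\tilde z}{p-q}$. Also, $\Psi(q)-\Psi(p)$ is at least the Bregman divergence of the separable regularizer, so we can bound each coordinate separately. With $x=\eta p_i\tilde z_i$,
\[
\sup_{q_i>0}\Big[\tilde z_i(p_i-q_i)-\frac1\eta\Big(\frac{q_i}{p_i}-1-\ln\frac{q_i}{p_i}\Big)\Big]=\frac{x-\ln(1+x)}\eta\le\eta p_i^2\tilde z_i^2 .
\]
In the second case, if $p_i\ge1/K$, use the entropy term instead. Then $x=\eta\tilde z_i/K$ satisfies $|x|\le1/2$, and
\[
\sup_{q_i>0}\Big[\tilde z_i(p_i-q_i)-\frac K\eta\Big(q_i\ln\frac{q_i}{p_i}-q_i+p_i\Big)\Big]=\frac{Kp_i}\eta(e^{-x}-1+x)\le\frac{\eta p_i\tilde z_i^2}K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub1}]
If $T\le cK$, the regret is at most $T\le\sqrt{cKT}$. Otherwise fix a run. Its endpoints depend only on the graphs. A run is abandoned only if $\nu\ge\bar\nu$, so every guess is at most $\max\{1,2\nu\}$. Hence $\tau>c$ and $1\le H=O(L)$.

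\emph{Step 1: one block.} Condition on the past at the start of a block $B$. The block and its segments are then fixed, since they depend only on $p$ and the graphs. Below, $\sum_\Delta$ ranges over the segments $\Delta$ of all ordered pairs $(j,k)$.

Each segment is measured with probability $p_jp_k/4$. By \eqref{eq:share},
\[
\E z=\sum_{j,k}d_B^{jk}(p_ke_j-p_je_k)=\ell_B-\ip p{\ell_B}\one .
\]
Moreover, $\eta p_i|z_i|\le4\eta\tau\le1/2$, and $V=\eta\sum_ip_i^2z_i^2$ satisfies
\begin{equation}\label{eq:V1}
\E V=8\eta\sum_\Delta p_jp_k\,(d_\Delta^{jk})^2 .
\end{equation}

Suppose for a moment that the second term of $q_t$, the bet, is removed. Then $i_t$ has law $p$ in every round. Indeed, each ordered pair has exactly one segment containing $t$. With probability $1/2$ none of these is selected, and the player uses $J\sim p$. The pairs $(j,k)$ and $(k,j)$ have the same segments and the same law of $I'$, so together they put equal mass on $j$ and $k$. The selected segments therefore contribute the other half of $p$.

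Apart from the switches inside $I'$, a block has at most five switches: one at its start, and one at each end of $\Delta$ and of $I'$. It remains to account for the loss and the SC of the bets.

Fix a segment $\Delta$. Let $E_{I'}$ be the number of rounds of $I'\cap\Delta$ in which the monitor fails to observe the other action, plus $c$ times the number of changes of monitor inside $I'\cap\Delta$. The quantity $o_t^{jk}(\ell_t(j)-\ell_t(k))$ equals $d_t^{jk}$, except in rounds of failure, where they differ by at most $1$. A change of monitor causes a switch with probability $|d_I^{jk}|/(2|I|)$. So the bet adds at most
\[
-\frac{d_I^{jk}d_{I'}^{jk}-|d_I^{jk}|E_{I'}}{2|I|}
\]
to the expected cost. A segment meets at most $r$ stages, so the $E_I$ of any one level sum to at most $4cr$. The bet on $\Delta$ is made with probability $p_jp_k/4$. By Lemma \ref{lem:bet}, all bets together add at most
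\[
-8\eta\sum_\Delta p_jp_k\big[(d_\Delta^{jk})^2-4H\tau-64H^2(H+1)c^2r^2\big].
\]
The first term is $-\E V$, by \eqref{eq:V1}. Since $\sum_\Delta p_jp_k<2$ and $r^2\le4\tau/c$, the other two terms total at most $1+64Hc$. Including all switches,
\begin{equation}\label{eq:block1}
\E[\text{cost of }B]\le\ip p{\ell_B}-\E V+70Hc .
\end{equation}

\emph{Step 2: the potential.} The function $U(\cdot,y)$ has the continuous, nonincreasing derivative $-\ln(x\vee y)$, so it is concave. The update $\bar p\gets\bar p\vee p$ changes neither the value nor the gradient of $\Psi$ at $p$. Hence $p$ remains the minimizer, and Lemma \ref{lem:ftrl} shows that adding $z$ raises $\min\Psi$ by at least $\ip zp-V$.

For every $q$ in the simplex, $\sum_iU(q_i,\bar p_i)\ge\|\bar p\|_1$ and $\sum_iU(q_i,0)\le1+\ln K$. A reset therefore raises $\Psi$ by at least $\rho$ at every point.

Fix an action $k^*$, and let $q^*=(1-1/T)e_{k^*}+\one/(KT)$. Initially, $\min\Psi\ge K\ln K/\eta-\rho(1+\ln K)$. At the end of the run, $\min\Psi\le\Psi(q^*)\le\ip{\hat\ell}{q^*}+K\ln(KT)/\eta$. If there are $N_{\rm res}$ resets, we obtain, on every trajectory,
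\begin{equation}\label{eq:pot}
\sum_{\text{blocks}}\big(\ip z{p-q^*}-V\big)\le\frac{K\ln T}\eta+\rho(1+\ln K)-\rho N_{\rm res}.
\end{equation}

\emph{Step 3: the number of blocks.} The resets divide the run into at most $1+N_{\rm res}$ periods. In one period, all distributions $p$ are dominated by the last value of $\bar p$, which has $\|\bar p\|_1\le3+\ln K$. The cuts of the period thus have total weight at most $C\sum_{j,k}\bar p_j\bar p_k\le C(3+\ln K)^2$. Every block except the last one of the run has cuts of weight at least $1$. By the choice of $\rho$, the terms $70Hc$ in \eqref{eq:block1} sum to at most $\rho(1+N_{\rm res})$.

There are at most $T$ blocks, and whether a block takes place is known at its start. We may therefore sum \eqref{eq:block1} over the blocks, use $\E\ip z{p-q^*}=\ip{\ell_B}{p-q^*}$ in each, and apply \eqref{eq:pot}. The terms in $N_{\rm res}$ cancel. The expected regret of the run against $k^*$ is at most
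\[
1+\frac{K\ln T}\eta+\rho(2+\ln K)=\tilde O\Big(K\tau+\frac{cT}\tau+c\bar\nu\sqrt{c/\tau}\Big)=\tilde O\big(\sqrt{cKT}+cK^{1/3}\bar\nu^{2/3}\big).
\]
Summing over the $O(L)$ runs proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:ub2}}
\begin{proof}
By \eqref{eq:room}, there are at most $\lceil S\rceil$ blocks. Each has at most $2n/S$ phases, and so at most $\tau$ rounds. Put $\lambda=2cn/S$. Then each action is dark in at most $\lambda$ rounds of a block. We have $\lambda\le\tau\le4T/S$ and $H\le L$, and \eqref{eq:room} gives
\begin{equation}\label{eq:small}
\kappa(1+\Gamma)\le456H^4\eta\tau\le\frac1{2K^2}.
\end{equation}
In Steps 1--4 we condition on the past at the start of a block $B$.

\emph{Step 1: the algorithm is well defined.} In a good epoch the references are never dark, and
\[d_t(j)=\ell_t(j)-\ip{\mu_t+u_t(j)\delta_t}{\ell_t}.\]
If $v_t\ne j$, then $j$ observes both references. If $v_t=j$, then $\mu_t+u_t(j)\delta_t$ is the point mass on the reference that $j$ observes. In a bad epoch, $d_t(j)=\ell_t(j)$ if $v_t\in\{j,a\}$. Otherwise $d_t(j)=\ell_t(j)-\ell_t(a)$, and $j$ observes $a$. So $j$ always reveals $d_t(j)$.

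The vectors $f_t$ and $y_t$ involve only the losses of references that are not dark in round $t$. They are thus revealed by every $j\ne v_t$. All entries of $d_t$, $f_t$ and $y_t$ lie in $[-1,1]$.

The two bets in $q_t$ have coordinate sum zero and are supported on $\{J,a,b\}$. Together they change each coordinate by at most $\kappa(1+\Gamma)$. On these three coordinates, $(e_J+p)/2$ is at least $1/(2K^2)$. By \eqref{eq:small}, $q_t$ is a distribution.

\emph{Step 2: the estimate.} We have $\E z=d_B+y_B$, which is $\ell_B$ plus a multiple of $\one$. For $v\in[K]$, let $y^v$ be the sum of $y_t-y_t(v)\one$ over the rounds of $B$ that are dark for $v$. Then $\|y^v\|_\infty\le2\lambda$ and $y^v(v)=0$. In a measuring block, $z$ differs by a multiple of $\one$ from
\[
\tilde z=2\Big(\frac{d_B(J)}{p_J}e_J+f_B+\Xi\Big),\qquad\text{where}\quad\Xi=(y_B-f_B)-y^J+\sum_{v\ne J}\frac{p_v}{1-p_v}\,y^v .
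\]
In a betting block let $\tilde z=0$. Note that $\|y_B-f_B\|_\infty\le\lambda$. Since $1-p_v\ge p_i$ for $v\ne i$, we get $p_i|\Xi_i|\le5\lambda$. Hence $\eta p_i|\tilde z_i|\le14\eta\tau\le1/2$.

Write $\|x\|_p^2=\sum_ip_ix_i^2$. Then $\|y^v\|_p\le2\lambda\sqrt{1-p_v}$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|\Xi\|_p\le3\lambda+2\lambda\Big(\sum_{v\ne J}\frac{p_v}{1-p_v}\Big)^{1/2}.
\]
The sum has expectation $1$, so $\E\|\Xi\|_p^2\le25\lambda^2$. Also $\|f_B\|_p^2\le Q(f)$. Therefore $V=\eta\sum_ip_i\omega_i\tilde z_i^2$ satisfies
\begin{equation}\label{eq:V2}
\E V\le6\eta\sum_i\omega_id_B(i)^2+\frac{6\eta}K\big(Q(f)+25\lambda^2\big).
\end{equation}

Without the two bets, $i_t$ has law $p$ in every round, and the block has at most three switches. The expected loss is linear in $q_t$, and the switching probability obeys the triangle inequality. We can thus charge the two bets separately.

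\emph{Step 3: the first bet.} For a uniformly random affine map, the number of elements of $\mathcal H$ with a given value has mean $|\mathcal H|/3$ and variance $2|\mathcal H|/9$. The block consists of whole cycles. By Chebyshev's inequality, at most a fraction $4/|\mathcal H|$ of its epochs are bad.

By \eqref{eq:split}, $\ip{e_J-\mu_t}{\ell_t}=d_t(J)+f_t(J)-h_t(J)$, and $\mu_t$ changes only between epochs. Let $\varepsilon_{I'}$ be $h_{I'}(J)$ plus $c$ times the number of epoch boundaries inside $I'\cap B$. Including its SC, the first bet adds at most
\[
-\frac\kappa{|I|}\frac{\omega_J}{p_J}\big(d_I(J)d_{I'}(J)-|d_I(J)|E_{I'}\big),\qquad\text{where }E_{I'}=|f_{I'}(J)|+\varepsilon_{I'} .
\]
The entry $h_t(J)\in[0,1]$ is nonzero only in bad epochs, in rounds that are dark for $J$ or for $a$. So the $\varepsilon_I$ of any one level sum to at most $8\lambda/|\mathcal H|+\lambda/K\le9\lambda/|\mathcal H|$. Consequently,
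\[
\sum_{I\in\mathcal D}E_I^2\le2\sum_{I\in\mathcal D}f_I(J)^2+162(H+1)\lambda^2/|\mathcal H|^2 .
\]
The actions outside $\mathcal H$ have total mass at most $1/K$, so $\sum_i\omega_i\le\min\{1,2|\mathcal H|/K\}$. Apply Lemma \ref{lem:bet} to the scalars $d_t(J)$, and average over $J$ and the coin. The expected contribution of the first bet is at most
\begin{equation}\label{eq:bet1}
-6\eta\sum_i\omega_id_B(i)^2+\frac{6\eta}K\Big(8H^2Q(f)+O(L^3)(K\tau+\lambda^2)\Big).
\end{equation}

\emph{Step 4: the second bet.} The vectors $u_t$ and $\delta_t$ are constant on each window $\mathsf w$. Write $u^{\mathsf w}$ for the value of $u_t$ there. For $I\in\mathcal D$, define
\[
\Theta_I=c\sup_{\|x\|=1}\ \sum_{\mathsf w\text{ meeting }I\cap B}|\ip x{u^{\mathsf w}}| .
\]
A window contains at most $c$ rounds that are dark for $J$, so $\|f_I-f_I^J\|\le\Theta_I$. It follows that $Q(f^J)\ge\frac12Q(f)-\sum_I\Theta_I^2$.

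For any vector $x$, the sum of $\ip x{u_t}\ip{\delta_t}{\ell_t}$ over $I'\cap B$ is $\ip x{f_{I'}}$. Since $\|\delta_t\|_1\le1$, half the total $\ell_1$-variation of $\ip x{u_t}\delta_t$ on $I'\cap B$ is at most $\|x\|\Theta_{I'}/c$. Take $x=f_I^J$. Including its SC, the second bet adds at most
\[
-\frac\kappa{|I|}\frac\Gamma K\big(\ip{f_I^J}{f_{I'}^J}-2\|f_I^J\|\Theta_{I'}\big).
\]
Apply Lemma \ref{lem:bet} to the vectors $f_t^J$, which satisfy $\|f_t^J\|^2\le K$. Since $\Gamma=18H^2$, the expected contribution of the second bet is at most
\begin{equation}\label{eq:bet2}
\frac{6\eta}K\Big(-9H^2Q(f)+O(L^4)\Big(K\tau+\sum_{I\in\mathcal D}\Theta_I^2\Big)\Big).
\end{equation}

We now bound $\Theta_I$. This is where the length of the forecast enters. The windows of a phase partition the actions into at most $2K/g$ groups, which are the same in all phases. Fix a unit vector $x$ and a good epoch with matrix $\Sigma$. Let $x^{(m)}$ be the restriction of $x$ to those actions of the $m$-th group on which $\phi$ vanishes. Summing over the windows of the epoch,
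\[
\sum_{\mathsf w}|\ip x{u^{\mathsf w}}|=\sum_m\|\Sigma x^{(m)}\|_1\le\sqrt K\cdot8\sqrt{KL}\sum_m\|x^{(m)}\|\le12K\sqrt{LK/g}.
\]
Bad epochs contribute nothing. An interval $I$ meets at most $|I|/(K^2s)+2$ epochs. We have $\sum_{I\in\mathcal D}|I|^2\le2\tau^2$, $|\mathcal D|\le2\tau$ and $c\tau/(Ks)\le2\lambda$. Hence
\begin{equation}\label{eq:Theta}
\sum_{I\in\mathcal D}\Theta_I^2=O\Big(L\,\frac Kg\,\big(\lambda^2+c^2K^2\tau\big)\Big).
\end{equation}

\emph{Step 5: summation.} Add \eqref{eq:V2}, \eqref{eq:bet1} and \eqref{eq:bet2}. The terms in $d_B$ cancel, and $Q(f)$ appears with the factor $1+8H^2-9H^2\le0$. With \eqref{eq:Theta}, we obtain
\[
\E[\text{cost of }B]-\ip p{\ell_B}+\E V\le3c+O(L^5)\,\frac\eta K\Big(\frac Kg\lambda^2+c^2K^3\tau\Big)=O(Lc).
\]
The last step uses $(K/g)\lambda^2=4c^2S$, together with $c^2K^3\tau\le4c^2S$, which follows from \eqref{eq:room}.

The regularizer of Algorithm \ref{alg:fore} has minimum $0$. At $q^*=(1-1/T)e_{k^*}+\one/(KT)$ it is at most $K\ln(KT)/\eta$. Applying Lemma \ref{lem:ftrl} to each block gives
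\[\sum_{\text{blocks}}\big(\ip z{p-q^*}-V\big)\le K\ln(KT)/\eta.\]
At most $9K^3s\le9S$ rounds follow the last cycle. The expected regret against any action $k^*$ is therefore at most
\[
1+\frac{K\ln(KT)}\eta+O(Lc)\lceil S\rceil+9S=O(L^5cS).\qedhere
\]
\end{proof}
\end{document}
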